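# Tight Analysis of Top-1 Ranking Learning with Negative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In top-1 ranking learning, a learner predicts the best of $k$ items. Suehiro and Takimoto proposed a variant in which the user may instead name an arbitrary item that is not the best. By reduction to Multiple-Instance Learning (MIL), they obtained a generalization bound for its training loss that is logarithmic in $k$. However, that bound does not say how well the best item can be predicted. In this work, we answer this question for independently drawn items and every $k\ge3$. With $n_+$ positive and $n_-$ negative examples, the minimax top-1 risk of the hardest class of $2^d$ rankers is, up to universal constants,

$$\min\left\{1,\ \frac{d}{n_+},\ \sqrt{\frac{k}{n_+}}+k\left(\frac{d}{n_-}\right)^{1/(k-1)}\right\}.$$

The same rate holds for linear rankers on $\mathbb R^d$, up to a logarithm inside the $(k-1)$-th root. The upper bound rests on a sharp packing bound that holds for every item distribution and every user, with no assumption on the hypothesis class.

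## 1 Introduction

We study how much a learner gains from being told that an item is not the best one. The question comes from *top-1 ranking learning with negative feedback*, one of the problems that Suehiro and Takimoto [2022] introduced through their MIL-reduction. The user may name any non-best item, and the stated goal is to predict the best item.

For complementarily labeled learning, their Lemma 1 converts the risk measured on weak labels into the true risk, at the cost of a factor of at most $k-1$. That lemma assumes uniformly random complementary labels. They give no such conversion for negative feedback, where the user's choice is unrestricted.

We determine what can replace it. A direct conversion is impossible, because very different rankers can agree with all the feedback. Nevertheless, there cannot be many such rankers. Those that contradict the user with probability at most $\eta$ are covered by $e^{O(k/\varepsilon)}$ balls of radius $\varepsilon$, as soon as $\varepsilon$ exceeds a constant multiple of $k\eta^{1/(k-1)}$. This number does not depend on the dimension, so a dimension-free number of positive examples selects a good ball.

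Our contributions are the following.

- We prove this packing bound and show that both its radius and its size are optimal.
- We derive the minimax top-1 risk, with the correct dependence on $k$, $d$, $n_+$ and $n_-$ simultaneously.
- We show that negative feedback has a threshold at $n_-=d\cdot\Theta(k/\varepsilon)^{k-1}$. Below it, risk $\varepsilon$ requires $\Theta(d/\varepsilon)$ positive examples. Above it, the requirement is $\Theta(\min\{d/\varepsilon,k/\varepsilon^2\})$.
- We show that Gaussian items already force the exponent $1/(k-1)$, and that negative feedback can be useless when items are dependent.

Two proofs are deferred to the appendices.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Constants are universal unless they carry the subscript $k$.

**Problem setting:** Fix $k\ge3$. Let $\mu$ be an atomless distribution on a standard Borel item space $\mathcal V$. Atoms can always be removed by attaching a random tag to each item. An *item set* $x$ consists of $k$ independent draws from $\mu$.

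A *ranker* $h$ is a measurable strict total order $\succ_h$ on $\mathcal V$, and $h(x)$ denotes its best item in $x$. A *linear ranker* on $\mathbb R^d$ orders items by $\langle w,v\rangle$ and breaks ties lexicographically. A *feedback rule* $u$ is a possibly randomized map that names one item of each item set. We define

$$\Delta(h,h')=\Pr[h(x)\ne h'(x)],\qquad R^-_u(h)=\Pr[u(x)=h(x)],$$

and call $R_u^-$ the *negative risk*.

The learner knows a class $\mathcal H$ of rankers. It does not know $\mu$, the target $h^*\in\mathcal H$, or the rule $u$, which satisfies $R^-_u(h^*)=0$. It receives $n_+\ge1$ positive examples $(x,h^*(x))$ and $n_-\ge1$ negative examples $(x,u(x))$, all independent. It outputs an arbitrary predictor $\hat h$. The minimax risk is

$$\mathcal M(\mathcal H)=\inf_{\text{learner}}\ \sup_{\mu,h^*,u}\ \mathbb E\,\Delta(\hat h,h^*).$$

Suehiro and Takimoto also allow dependent items, and they allow the type of feedback to depend on the item set. Our lower bounds therefore apply to their setting as well.

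**Depth:** The *depth* of an item is $a_h(v)=\mu\{v':v'\succ_h v\}$. An item of smaller depth is better. For $v\sim\mu$, symmetry gives $\mathbb E(1-a_h(v))^m=1/(m+1)$ for every $m$. Hence the depth is uniform on $[0,1]$.

**Information inequalities:** We write $H$ for entropy and $I$ for mutual information, in nats. Since $\ln(1+t)\le\sqrt t$, we have $y\ln(1+z/y)+z\ln(1+y/z)\le2\sqrt{yz}$. Consequently, for a bit $b$, an event $A$, and a nonnegative integer variable $Y$,

$$\Pr[A]\,H(b\mid A)\le2\sqrt{\Pr[A,b=0]\Pr[A,b=1]},\qquad H(Y)\le2\sqrt{\mathbb EY}.\tag{1}$$

The second bound uses the fact that the geometric distribution maximizes entropy for a given mean.

We also use three standard facts.

- Information about $S$ is subadditive over observations that are independent given $S$.
- $I(S;Z)\le\mathbb E\,\mathrm{KL}(P_{Z\mid S}\,\|\,Q)$ for every distribution $Q$.
- (Fano's inequality.) If a set $A(Z)$ always has prior probability at most $\rho<1$, then

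$$\Pr[S\in A(Z)]\le\frac{I(S;Z)+\ln2}{\ln(1/\rho)}.\tag{2}$$

## 3 Packing bound for negative feedback

**Theorem 1.** *There is a constant $C_0\ge1$ such that the following holds for every $k\ge3$, $\mu$, $u$ and $\varepsilon\in(0,1]$. Let $\mathcal S$ be a set of rankers with pairwise distances $\Delta>\varepsilon$, each satisfying*

$$R^-_u(h)\le\eta:=\left(\frac{\varepsilon}{C_0k}\right)^{k-1}.$$

*Then $\ln|\mathcal S|\le C_0k/\varepsilon$.*

It suffices to consider finite $\mathcal S$. Let $S$ be uniform on $\mathcal S$, and write $a=a_S$. We construct an observation that carries $O(k/\varepsilon)$ information about $S$ and still identifies $S$ with probability at least $1/2$. The construction is only a proof device, so it may use $\mu$ and $u$.

### 3.1 Describing the depth with little information

Fix $\omega\in[1/k,1]$ and a power of two $B\ge1$, and put $\delta=\omega/B$. *Band* $i$ is the set of items with depth in $[(i-1)\delta,i\delta)$. The *level* $\ell(v)$ is the minimum of $B$ and the index of the band containing $v$.

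**Lemma 1.** *Suppose that $\eta\le(\delta/18)^{k-1}$. Then there are a random variable $Z$, jointly distributed with $S$, and a function $\hat a(v,Z)\in[0,\omega]$ such that, for $v\sim\mu$ independent of $(S,Z)$,*

1. $I(S;Z)\le26k(B-1)$;
2. $H(\ell(v)\mid v,Z)\le7\omega$;
3. $\mathbb E\,|\hat a(v,Z)-\min\{a(v),\omega\}|\le5\omega^2/B$.

The proof uses the following observation. If $k-1$ items of a set lie below a threshold and the user names the remaining item, then that item should lie below the threshold too. We apply this only to sets containing a fixed *pivot* just below the threshold. This restriction lets us tolerate negative risk of order $\delta^{k-1}$ instead of $\delta^k$.

*Proof.* We use induction on $B$. For $B=1$, take $Z$ constant and $\hat a=\omega$.

Let $B\ge2$, and let $Z'$ and $\ell'$ be the observation and the level for $B/2$. Put $M=\lfloor k/\delta\rfloor$. The observation $Z$ consists of $Z'$ and the following variables, all drawn independently given $S$:

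- for each $j\in[B-1]$, a pivot $p_j$ drawn from $\mu$ conditioned on band $j+1$;
- items $v_1,\dots,v_M\sim\mu$, together with their levels.

We write $v_{M+1}=v$.

**Step 1: Certificates.** Fix $m\le M+1$ and $j\in[B-1]$. Call an item *low* if its depth is at least $j\delta$. For each $T\subseteq[m]$ of size $k-1$, run $u$ with fresh randomness on $\{p_j\}\cup\{v_i:i\in T\}$. A run is a *mistake* if it names the best item under $S$.

All runs have the same mistake probability, which we denote by $\eta_j$. Splitting the negative risk according to the band of the first item gives $\sum_j\delta\eta_j\le\eta$. Set $f_j=\binom{M}{k-2}\eta_j$. Since $eM/(k-2)\le9/\delta$,

$$\sum_jf_j\le\left(\frac9\delta\right)^{k-2}\frac\eta\delta\le\frac1{9\cdot2^{k-1}}\le\frac1{k^2}\le\omega^2.\tag{3}$$

Call $i\in[m]$ *certified* if, for some $T\ni i$, the run names $v_i$ and all items indexed by $T\setminus\{i\}$ are low. Whether $m$ is certified can be decided without knowing $\ell(v_m)$.

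If $m$ is certified and $v_m$ is not low, the certifying run is a mistake. Hence

$$\Pr[m\text{ is certified and }v_m\text{ is not low}]\le f_j.\tag{4}$$

Let $N$ count the uncertified indices whose items have depth at least $(j+1)\delta$. If $T$ consists of such indices, its run must name $p_j$, which is a mistake. There are thus at least $\binom N{k-1}\ge N-(k-2)$ mistakes, and

$$\mathbb EN\le k-2+\binom m{k-1}\eta_j\le k+mf_j.$$

The indices are exchangeable, and band $j+1$ has mass $\delta$. Therefore

$$\Pr[m\text{ is uncertified and }v_m\text{ is low}]\le e_j:=\delta+\frac km+f_j.\tag{5}$$

By (3), $\sum_je_j\le\omega\,(2+k/(m\delta))$.

**Step 2: Entropy of one level.** Let $J$ be the set of $j\in[B-1]$ for which $m$ is certified. Let $b_j$ indicate $a(v_m)<j\delta$, so that $b_0=0$. The bits $b_j$ are nondecreasing in $j$, and they determine $\ell(v_m)$.

Let $Y=|\{j\in J:b_j=1\}|$. By monotonicity, $(J,Y)$ determines $b_j$ for all $j\in J$. Moreover, $H(Y)\le2\omega$ by (1), (3) and (4).

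Given $(J,Y,b_{j-1})$, the bit $b_j$ is determined outside the event $A_j=\{j\notin J,\ b_{j-1}=0\}$. We have $\Pr[A_j,b_j=1]\le\delta$, and $\Pr[A_j,b_j=0]\le e_j$ by (5). The chain rule, (1) and the Cauchy–Schwarz inequality give

$$H(\ell(v_m)\mid J)\le2\omega+2\sum_j\sqrt{\delta e_j}\le5\omega+2\omega\sqrt{\frac{k}{m\delta}}.\tag{6}$$

The set $J$ is computed from the pivots, the items $v_1,\dots,v_m$, the first $m-1$ levels, and independent randomness. So (6) also bounds the entropy of $\ell(v_m)$ given these pivots, items and levels.

Taking $m=M+1>k/\delta$ proves claim 2. Summing (6) over $m\le M$ shows that, given $Z'$ and the pivots, the $M$ items and their levels carry information at most

$$5\omega M+4\omega\sqrt{kM/\delta}\le9kB.\tag{7}$$

**Step 3: Information in the pivots.** Let $q_i(v)=\Pr[\ell'(v)=i\mid v,Z']$. For $i<B/2$, the function $q_i/(2\delta)$ is a probability density with respect to $\mu$.

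Suppose that $j+1\le B-2$. Then band $j+1$ is contained in $\{\ell'=i\}$, where $i=\lceil(j+1)/2\rceil<B/2$. Given $S$, the pivot $p_j$ has density $1/\delta$ on its band. Hence

$$I(S;p_j\mid Z')\le\mathbb E\ln\frac2{q_i(p_j)}=\ln2+\frac1\delta\,\mathbb E\left[\mathbf 1\{v\in\text{band }j+1\}\ln\frac1{q_{\ell'(v)}(v)}\right].$$

By the induction hypothesis, these terms sum to at most

$$B\ln2+\frac{H(\ell'(v)\mid v,Z')}{\delta}\le8B.$$

At most two pivots remain. Comparison with $\mu$ shows that each carries information at most $\ln(1/\delta)\le\ln(kB)$. The pivots therefore carry at most $8B+2\ln(kB)\le4kB$ in total. Together with (7),

$$I(S;Z)\le26k(B/2-1)+13kB=26k(B-1),$$

which is claim 1.

**Step 4: The estimate.** Take $m=M+1$. Since $\ell(v)=1+|\{j\in[B-1]:b_j=0\}|$, inequalities (4) and (5) give

$$\mathbb E\,\bigl|1+|J|-\ell(v)\bigr|\le\sum_j(e_j+f_j)\le4\omega.$$

Also, $|\delta\ell(v)-\min\{a(v),\omega\}|\le\delta\,\mathbf 1\{a(v)<\omega\}$. So $\delta(1+|J|)$ has expected error at most $5\omega\delta$. Let $\hat a$ be its conditional expectation given $(v,Z)$. Claim 3 follows from Jensen's inequality. ∎

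### 3.2 From the depth to the best item

Let $\phi(t)=(1-t)^{k-1}$. This is the probability that an item of depth $t$ is the best of its set.

**Lemma 2.** *Let $h$ be a ranker and $\hat\phi:\mathcal V\to\mathbb R$. Let $\hat h(x)$ maximize $\hat\phi$ over $x$. Then*

$$\Delta(\hat h,h)\le4k\,\mathbb E|\hat\phi(v)-\phi(a_h(v))|.$$

*Proof.* For $x=\{v_1,\dots,v_k\}$, put $\phi_i=\phi(a_h(v_i))$, $r_i=|\hat\phi(v_i)-\phi_i|$ and $m_i=\max_{l\ne i}\phi_l$.

If $h(x)=v_i$ and $\hat h(x)=v_j$ with $j\ne i$, then $0\le\phi_i-\phi_j\le r_i+r_j$. Both $|\phi_i-m_i|$ and $|\phi_j-m_j|$ are at most $\phi_i-\phi_j$. So $|\phi_l-m_l|\le2r_l$ for some $l$.

Each $m_l$ is uniform on $[0,1]$ and independent of $v_l$. A union bound over $l$ completes the proof. ∎

*Proof of Theorem 1.* Let $K=\sum_{\lambda\ge1}\lambda^4e^{-(\lambda-1)/3}$ and $A=80K/\varepsilon$. For $\lambda\in[k]$, let $\omega_\lambda=\lambda/k$, and let $B_\lambda$ be the least power of two that is at least $\max\{1,A/\lambda^2\}$. Then

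$$B_\lambda-1\le2A/\lambda^2,\qquad \omega_\lambda/B_\lambda\ge1/(2kA).$$

For sufficiently large $C_0$, Lemma 1 applies to each pair $(\omega_\lambda,B_\lambda)$. Draw the $k$ resulting observations independently given $S$, and let $\hat a_\lambda$ be the corresponding estimates. The total information is at most $52kA\sum_\lambda\lambda^{-2}\le86kA$.

Put $\omega_0=0$, and define $g_\lambda(t)=\phi(\omega_{\lambda-1})-\phi(\max\{t,\omega_{\lambda-1}\})$ on $[0,\omega_\lambda]$. Telescoping gives

$$\phi(t)=1-\sum_{\lambda=1}^kg_\lambda(\min\{t,\omega_\lambda\}).$$

The Lipschitz constant of $g_\lambda$ is at most $(k-1)(1-\omega_{\lambda-1})^{k-2}\le ke^{-(\lambda-1)/3}$. Take $\hat\phi=1-\sum_\lambda g_\lambda(\hat a_\lambda)$. Lemmas 1 and 2 yield

$$\mathbb E\,\Delta(\hat h,S)\le4k\sum_\lambda ke^{-(\lambda-1)/3}\,\frac{5\lambda^2}{k^2B_\lambda}\le\frac{20K}A=\frac\varepsilon4.$$

Thus $\Delta(\hat h,S)\le\varepsilon/2$ with probability at least $1/2$. At most one member of $\mathcal S$ is that close to $\hat h$. By (2), $\ln|\mathcal S|\le2(86kA+\ln2)$, which is at most $C_0k/\varepsilon$ for sufficiently large $C_0$. ∎

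Theorem 1 involves no hypothesis class. It can therefore be combined with any uniform bound on the negative risk, including norm-based bounds for kernelized rankers.

## 4 Minimax risk

### 4.1 Risk bound

For $d'>0$, define

$$\Phi(d')=\min\left\{1,\ \frac d{n_+},\ \sqrt{\frac k{n_+}}+k\left(\frac{d'}{n_-}\right)^{1/(k-1)}\right\}.$$

Let $\mathcal H_d$ consist of the linear rankers $h_\sigma$ with weight vectors $(\sigma,1)$, where $\sigma\in\{-1,1\}^{d-1}$.

**Theorem 2.** *For all $k\ge3$, $d\ge2$ and $n_+,n_-\ge1$, the following hold.*

*(i) Every class of at most $2^d$ rankers has minimax risk $O(\Phi(d))$.*

*(ii) The class of all linear rankers on $\mathbb R^d$ has minimax risk $O(\Phi(d\ln(e+n_-/d)))$.*

*(iii) $\mathcal M(\mathcal H_d)=\Omega(\Phi(d))$, even if the learner knows $\mu$.*

Parts (i) and (ii) are proved in Appendix A. Part (iii) follows by taking the larger of the bounds in Propositions 4 and 5. Solving for $n_+$ gives the threshold.

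**Corollary 3.** *There are constants $c,C>0$ such that, for $\varepsilon\le c$, the least $n_+$ with $\mathcal M(\mathcal H_d)\le\varepsilon$ is*

$$\begin{cases}\Theta(d/\varepsilon)&\text{if }n_-\le d\,(ck/\varepsilon)^{k-1},\\[2pt] \Theta(\min\{d/\varepsilon,\ k/\varepsilon^2\})&\text{if }n_-\ge d\,(Ck/\varepsilon)^{k-1}.\end{cases}$$

### 4.2 Learning algorithm

When $d/n_+$ is the smaller term, the learner ignores the negative examples. Otherwise it proceeds as follows, with $\varepsilon$ of the order of the claimed risk.

1. Keep the rankers of $\mathcal H$ that contradict no negative example.
2. Choose a maximal subset $\mathcal L$ of them in which any two disagree on more than a $3\varepsilon$ fraction of the item sets in the negative sample.
3. Output a member of $\mathcal L$ with the fewest errors on the positive sample.

Theorem 1 gives $\ln|\mathcal L|=O(k/\varepsilon)$ with high probability. The last step therefore needs only $O(k/\varepsilon^2)$ examples.

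## 5 Hard examples

We use the following form of Assouad's argument [see Tsybakov, 2009]. It holds for any distribution of item sets. Let $\sigma^i$ denote $\sigma$ with its $i$-th sign flipped.

**Lemma 3.** *For each $\sigma$, let $u_\sigma$ be a deterministic rule that never names the best item of $h_\sigma$. Let $A_1,\dots,A_D$ be disjoint events such that $h_\sigma(x)\ne h_{\sigma^i}(x)$ for all $\sigma$ and $x\in A_i$. Suppose that, for all $\sigma$ and $i\in[D]$, the samples generated from the same item sets under $\sigma$ and $\sigma^i$ coincide with probability at least $1/2$. Then every learner has expected risk at least $\frac14\sum_i\Pr[A_i]$ for some $\sigma$.*

*Proof.* Fix the learner's randomness. If the two samples coincide and the test set lies in $A_i$, the learner errs under at least one of $\sigma$ and $\sigma^i$. Average over $\sigma$ and sum over $i$. ∎

Below, $\tau$ is uniform on $(0,1)$ and is drawn independently for each item. The vectors $\mathbf e_i$ form the standard basis of $\mathbb R^{d-1}$.

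### 5.1 Rare items

**Proposition 4.** $\mathcal M(\mathcal H_d)=\Omega(\min\{1,\ d/n_+,\ k(d/n_-)^{1/(k-1)}\})$.

*Proof.* Let $D=d-1$ and

$$q=\min\left\{\frac1k,\ \frac D{4kn_+},\ \frac16\left(\frac D{n_-}\right)^{1/(k-1)}\right\}.$$

With probability $1-q$, an item is *ordinary* and equals $(0,\tau)$. Otherwise it is *rare* and equals $(\mathbf e_i,\tau)$ for a uniform type $i\in[D]$. The sign $\sigma_i$ places type $i$ above or below all ordinary items.

If a set contains at least two ordinary items, the user names the lowest ordinary item. Otherwise the user names the worst item under $h_\sigma$.

Flipping $\sigma_i$ changes a positive example with probability at most $kq/D$. It changes a negative example only if the set contains type $i$ and at least $k-1$ rare items. This has probability at most $k^2q^{k-1}/D$. Since $k^2/6^{k-1}\le1/4$, the whole sample changes with probability at most $1/2$.

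Let $A_i$ be the event that exactly one item is rare and that it has type $i$. Then $\sum_i\Pr[A_i]=kq(1-q)^{k-1}\ge kq/e$. Apply Lemma 3. ∎

This example also shows that the radius in Theorem 1 is optimal. Take any $q\le1/k$, and make the user's second case independent of $\sigma$. Every $h_\sigma$ then has negative risk at most $kq^{k-1}\le(2q)^{k-1}$. By the Gilbert–Varshamov bound, $e^{\Omega(D)}$ of these rankers are pairwise $\Omega(kq)$ apart, and $D$ is arbitrary.

### 5.2 Interleaved chains

**Proposition 5.** *For every $n_-$, we have $\mathcal M(\mathcal H_d)=\Omega(\min\{1,\ d/n_+,\ \sqrt{k/n_+}\})$.*

*Proof.* Let

$$\kappa=\min\{k-2,d-1\},\qquad B=\min\left\{\left\lfloor\frac{d-1}\kappa\right\rfloor,\left\lceil\sqrt{\frac{n_+}k}\right\rceil\right\}.$$

Index the first $D=\kappa B$ coordinates by $(b,c)\in[B]\times[\kappa]$. Define $q>0$ and $\theta$ by

$$\theta=\frac{k^2q^2}\kappa=\frac14\min\left\{\frac1{n_+},\frac1{\kappa B^2}\right\},$$

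so that $2qB\le1/k$. The item distribution is as follows.

| Type | Item | Probability | Chain |
|---|---|---|---|
| $(b,c)\in[B]\times[\kappa]$ | $(\mathbf e_{b,c},\,3b+\tau)$ | $q/\kappa$ | $c$ |
| $(b,0)$, $b\in[B]$ | $(0,\,3b+\tau)$ | $q$ | $0$ |
| bottom | $(0,\tau)$ | $1-2qB$ | $0$ |

Within a chain, every $h_\sigma$ orders the items by their last coordinate. There are at most $k-1$ chains, so some chain contains two items of the set. The user names the lowest item of the first such chain. This rule is valid for all $\sigma$ and does not depend on $\sigma$.

Flipping $\sigma_{b,c}$ changes the best item only if the set contains type $(b,c)$ and another item with the same $b$. This has probability at most $2\theta$. So the sample changes with probability at most $2n_+\theta\le1/2$.

Let $A_{b,c}$ be the event that the set consists of one item of type $(b,c)$, one of type $(b,0)$, and $k-2$ bottom items. Its probability is $k(k-1)(q^2/\kappa)(1-2qB)^{k-2}\ge\theta/5$. Lemma 3 gives risk at least

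$$\frac1{80}\min\left\{\frac{\kappa B}{n_+},\frac1B\right\}.$$

We have $1/B\ge\frac12\min\{1,\sqrt{k/n_+}\}$. If $B=\lfloor(d-1)/\kappa\rfloor$, then $\kappa B\ge(d-1)/2$. Otherwise $\kappa=k-2$ and $\kappa B\ge\sqrt{kn_+}/3$. The claim follows in both cases. ∎

This example shows that the size in Theorem 1 is optimal. Take $\kappa=k-2$, any $B$, and $q=1/(2kB)$. The Gilbert–Varshamov bound gives $e^{\Omega(kB)}$ rankers with zero negative risk that are pairwise $\Omega(1/B)$ apart.

### 5.3 Gaussian items

The exponent $1/(k-1)$ does not rely on rare items.

**Proposition 6.** *Let $d\ge24$ and $\mu=N(0,I_d)$. For every learner, some linear target and feedback rule force expected risk at least*

$$c_k\min\{1,\ d/n_+,\ (d/n_-)^{1/(k-1)}\},$$

*where $c_k>0$.*

The proof is in Appendix B.

### 5.4 Dependent items

Some assumption on the item sets is needed for negative feedback to help at all.

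**Proposition 7.** *If the distribution of item sets is arbitrary, the minimax risk of linear rankers on $\mathbb R^d$, $d\ge2$, is $\Theta(\min\{1,d/n_+\})$ for every $n_-$.*

*Proof.* The upper bound is in the first part of Appendix A. For the lower bound, let $D=d-1$ and $q=\min\{1,D/(2n_+)\}$.

Every set contains $(0,0)$ and the items $(0,-j)$ for $2\le j\le k-1$. Its last item is $(\mathbf e_i,0)$ with probability $q/D$ for each $i\in[D]$, and $(0,1)$ otherwise. The user always names $(0,-2)$. Let $A_i$ be the event that $(\mathbf e_i,0)$ occurs. Lemma 3 gives risk at least $q/4$. ∎

## 6 Discussion

### 6.1 Related work

**MIL-reduction:** Suehiro and Takimoto [2022] bound the Rademacher complexity of their negative-feedback loss using a result of Sabato and Tishby [2012]. Our results do not contradict that bound. They show that its logarithmic dependence on $k$ cannot extend to the top-1 risk. Independence within a set is a classical assumption in MIL [Blum and Kalai, 1998]. We know of no earlier top-1 guarantee from arbitrarily chosen negative feedback.

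**Complementary and partial labels:** Ishida et al. [2017] assume uniformly random complementary labels, and Wang et al. [2024] assume that they are selected completely at random. Cour et al. [2011] and Liu and Dietterich [2014] allow instance-dependent candidate sets. However, they require each wrong label to be excluded with probability bounded away from zero. A deterministic user violates this condition when $k\ge3$.

**Restricted preference domains:** For $k=3$, exact agreement with one deterministic rule is the "never best" case of the value restriction of Sen [1966]. Such a domain on $m$ items has at most $2^{m-1}$ orders [see Slinko, 2019, for the reversed orders]. In contrast, Theorem 1 is independent of the number of items and tolerates violations.

**Proof techniques:** Deriving a packing bound from a prediction strategy follows Haussler [1995]. Our certificates adapt the closure algorithm for intersection-closed classes [Helmbold et al., 1990]. Learning by selection from a cover is due to Benedek and Itai [1991], and Balcan and Blum [2010] use unlabeled data to shrink such a cover. The new ingredients are the pivots and the entropy recursion of Lemma 1.

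### 6.2 Practical implications

A small loss on user-chosen negative feedback is weak evidence that a system finds the best item. For $\mathcal H_d$ with $n_+\le d$, the minimax risk remains constant until $n_-$ reaches $d\cdot\Theta(k)^{k-1}$. For short item lists the benefit can be substantial. When $k=3$, $O(d/\varepsilon^2)$ negative examples reduce the number of positive examples needed to $O(1/\varepsilon^2)$, however large $d$ is.

### 6.3 Conclusion and future work

We determined the minimax risk of top-1 ranking learning with negative feedback for independent items. Two questions remain.

First, for the class of all linear rankers, our bounds on the last term differ by a factor of $\ln^{1/(k-1)}(e+n_-/d)$.

Second, our learner is not computationally efficient. A related consistency problem for three-class linear classifiers is NP-hard [Beygelzimer et al., 2019]. We do not know whether a polynomial-time learner attains the rate.

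## A Proof of Theorem 2 (i) and (ii)

**Positive examples alone.** For a finite class, a consistent ranker has risk above $t$ with probability at most $|\mathcal H|e^{-n_+t}$. Its expected risk is therefore at most $(\ln|\mathcal H|+1)/n_+$.

For linear rankers, we use the compression scheme of Daniely and Shalev-Shwartz [2014]. Consider all differences $z=h^*(x)-v$, where $x$ is in the sample and $v\in x\setminus\{h^*(x)\}$. If $w^*$ is the target weight, every vector $(\langle w^*,z\rangle,z)$ is lexicographically positive. So the convex hull of the differences excludes zero.

Output the ranker given by the minimum-norm point $\hat w$ of this hull. It satisfies $\langle\hat w,z\rangle>0$ for all the differences. By Carathéodory's theorem, deleting one example changes $\hat w$ for at most $d+1$ examples. Leave-one-out symmetry gives expected risk at most $(d+1)/(n_++1)$. Independence within a set is not used here.

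**Both types of examples.** We use the following consequence of the Vapnik–Chervonenkis relative deviation bounds [Boucheron et al., 2005, Theorem 5.1]. Suppose that a class of events has at most $\Pi$ traces on any $2n$ points. Then, with probability at least $1-\rho$, all its events satisfy

$$P(A)\le2P_n(A)+\xi,\qquad P_n(A)\le2P(A)+\xi,\qquad \xi=\frac{4\ln(8\Pi/\rho)}n,\tag{8}$$

where $P_n$ is the empirical measure of $n$ independent draws from $P$.

We may assume $n_-\ge d$, since otherwise the last term of $\Phi$ exceeds one. Apply (8) to the negative sample with $\rho=e^{-d}$. The events are $\{(x,v):h(x)=v\}$ and $\{(x,v):h(x)\ne h'(x)\}$ for $h,h'\in\mathcal H$.

In case (i), $\xi=O(d/n_-)$. In case (ii), the predictions on $2n_-$ sets are determined by the signs of at most $n_-k^2$ linear forms in $w$. These forms have at most $(2en_-k^2/d)^d$ sign patterns. Hence $\xi=O((d/n_-)\ln(ekn_-/d))$.

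Set

$$\varepsilon=C_0k\,\xi^{1/(k-1)}+\sqrt{k/n_+}.$$

Since $(\ln(ek))^{1/(k-1)}$ is bounded, it suffices to attain expected risk $O(\varepsilon)$. By the first part, we may assume $\varepsilon\le\min\{1,d/n_+\}$. Then $\xi\le\varepsilon$ and $d\ge n_+\varepsilon\ge k/\varepsilon$.

Run the algorithm of Section 4.2, and suppose that (8) holds. The members of $\mathcal L$ have negative risk at most $\xi\le(\varepsilon/(C_0k))^{k-1}$, and their pairwise distances exceed $\varepsilon$. Theorem 1 gives $\ln|\mathcal L|\le C_0k/\varepsilon$.

The target survives step 1. By maximality, some member of $\mathcal L$ is within empirical distance $3\varepsilon$ of it, and hence within true distance $7\varepsilon$.

Now condition on the negative sample. Apply (8) to the error events of $\mathcal L$ on the positive sample, with $\rho=e^{-k/\varepsilon}$. The deviation term is $\xi_+=O(k/(\varepsilon n_+))=O(\varepsilon)$. So the output has risk at most $2(14\varepsilon+\xi_+)+\xi_+=O(\varepsilon)$. The total failure probability is at most $e^{-d}+e^{-k/\varepsilon}\le\varepsilon$. ∎

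## B Proof of Proposition 6

Let $D=d-1$, and write an item as $(z,t)\in\mathbb R^D\times\mathbb R$. Let $\sigma$ be uniform on $\{-1,1\}^D$. The target has weight $w_\sigma=(\varepsilon\sigma/\sqrt D,1)$, where $\varepsilon\le1$ is chosen below. The user names the item with the smallest $t$. If that item is the best, the user names the item with the second smallest $t$ instead.

**Information in the sample.** For an item set, let $Q=\max_{i,j}\|z_i-z_j\|^2/D$. This variable is independent of the $t$-coordinates, and each of its moments is bounded uniformly in $D$.

Consider an item whose $t$-coordinate is $g$ below the largest one. Given the item set, Hoeffding's inequality shows that it is the best with probability at most $\exp(-g^2/(2\varepsilon^2Q))$. By (1), the indicator of this event has entropy at most $2\exp(-g^2/(4\varepsilon^2Q))$.

The range $G$ of $m\le k$ independent standard Gaussians satisfies $\Pr[G\le s]\le s^{m-1}$. With $E$ an independent standard exponential variable,

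$$\mathbb E\exp\left(-\frac{G^2}{4\varepsilon^2Q}\right)=\Pr\left[G\le2\varepsilon\sqrt{QE}\right]\le C_k\varepsilon^{m-1}.$$

Given the set, a negative answer is determined by one indicator, whose gap is the range of all $k$ coordinates. A positive answer is determined by $k-1$ indicators, whose gaps are ranges of pairs. Summing over all pairs, we obtain

$$I(\sigma;\text{sample})\le C_k'(n_+\varepsilon+n_-\varepsilon^{k-1}).$$

Let $\varepsilon$ be a small enough multiple, depending only on $k$, of $\min\{1,d/n_+,(d/n_-)^{1/(k-1)}\}$. Then the information is at most $D/32$.

A Hamming ball of radius $D/4$ has probability at most $e^{-D/8}$. By (2) and $D\ge23$, every estimate of $\sigma$ is wrong in more than $D/4$ coordinates with probability at least $1/2$.

**Separation.** Suppose that $\sigma$ and $\sigma'$ differ in more than $D/4$ coordinates. The angle $\alpha$ between $w_\sigma$ and $w_{\sigma'}$ then lies in $[\varepsilon/\sqrt2,\pi/2]$. The following events are independent:

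- the two weights give opposite signs to $v_1-v_2$, with probability $\alpha/\pi$;
- both give a positive sign to $v_1+v_2$, with probability at least $1/4$;
- for each $j\ge3$, both give a negative sign to $v_j$, with probability at least $1/4$ each.

When all of them occur, the two best items differ. So the two rankers are at distance at least $s=4^{-(k-1)}\varepsilon/(\sqrt2\pi)$.

Estimate $\sigma$ by the candidate target nearest to the learner's output. If the learner's risk is below $s/2$, this estimate is wrong in at most $D/4$ coordinates. The expected risk is therefore at least $s/4$. ∎
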